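# Learning from Positive and Unlabeled Data: Identifying the Classifier and the Annotation Process without Linearity

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning from Positive and Unlabeled data (LePU), the data reveal only the product of the class posterior and the probability that a positive example is annotated. Shajarisales, Spirtes and Zhang (2020) separated these factors by taking them to be a logistic and a psychometric function of two affine scores. They conjectured that the parametric form of the posterior could be dropped. We show that both scores can be nonparametric. They may range over one class that contains all polynomials, all Gaussian-kernel Hilbert spaces, and sigmoid, tanh and GELU networks of unknown size. For this class we give a necessary and sufficient condition for identifiability, in every dimension and for every feature support of positive volume. The condition also corrects the original theorem. Identifiability extends to ReLU networks under a condition on a single ball, but fails for softplus networks, so smoothness alone does not suffice. Finally, a penalized estimator recovers both factors consistently, at a polynomial rate for networks.

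## 1. Introduction

Can a concept be learned from a teacher who points only at positive examples, and who notices some of them more readily than others? A disease registry is such a teacher. If few patients of a certain kind appear in it, the disease may be rare among them, or it may be rarely diagnosed. More data cannot decide between these explanations unless the two mechanisms are restricted in some way.

Shajarisales et al. (2020) proposed a restriction from psychophysics. In their Psychometric Model (PsychM), the class follows a logistic regression, and the annotator follows a second logistic regression modified by a guessing rate and a lapse rate. Their Sigmoidal Product Model (SPM) sets both rates to zero. Their main theorem asserts that PsychM is identifiable when the features have support $\mathbb R^n$ with $n\ge2$. They left $n=1$ open and conjectured that identifiability survives without a parametric form for the class posterior.

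We prove a precise version of this conjecture in which the annotator's score is nonparametric too. The two scores may depend on the same features, with interactions of every order, and no bound on their complexity needs to be known. The proof rests on a transfer principle: for the scores we allow, every polynomial identity among their exponentials is also satisfied by affine scores with the same linear relations.

## 2. Related Work

Let $X\in\mathbb R^n$ be the features and $y\in\{0,1\}$ the class, and let $l\in\{0,1\}$ indicate annotation. We keep the following assumption of Elkan and Noto (2008).

**Assumption 1 (No false positives).** If $l=1$, then $y=1$.

Write $s(x)=p(l=1\mid y=1,X=x)$ for the selection function and $t(x)=p(y=1\mid X=x)$ for the target. Then
$$h(x):=p(l=1\mid X=x)=s(x)\,t(x).$$
Elkan and Noto also take $s$ to be constant, which is the Selected Completely At Random (SCAR) assumption. Bekker et al. (2019) let $s$ depend on a subset of the features. Gerych et al. (2022) identify $s$ under conditions on the class distributions or on the relation between $s$ and $t$.

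The closest results concern affine scores. Besides Shajarisales et al. (2020), Furmańczyk et al. (2023) prove that SPM is identifiable up to exchanging its factors, and they also treat some other known links. Rejchel et al. (2024) bound the excess risk in that model. Tomo et al. (2026) replace full support by an open set and allow additional discrete features. They also survey partially linear extensions, which need an asymmetry between the two factors, such as an excluded feature. Theorem 1 below extends their open-set result to nonlinear scores.

In the two-sample setting, Liu et al. (2025) allow selection bias through two linear exponential tilts. Li et al. (2026) identify a nonparametric log density ratio, assuming SCAR and additivity across blocks of features. We assume neither, although their block functions need only be continuous and ours are more restricted. We know of no earlier identifiability theorem for SPM or PsychM with two unknown deep networks, or two kernel machines, on the same features.

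Our analytic tool is Borel's (1897) theorem on sums of exponentials. Its version near an isolated singularity is also classical (see Fujimoto, 1972; Green, 1975), and we prove the form we need for completeness. Continuing a deep network to the complement of a countable set is an idea of Fefferman (1994), developed by Vlačić and Bölcskei (2019). Separating sigmoids by their nearest poles goes back to Albertini et al. (1993), and Zhang (2024) proves related linear independence results for neurons. Those works concern the weights or neurons of a network, whereas we recover two functions from their product.

## 3. Encoding the Annotation Process

We observe independent copies of $(X,l)$. Their law determines a continuous $h$ on the support of $X$, and it carries no other information about $s$ and $t$. Identifiability is therefore uniqueness of the factorization $h=st$ on the support.

Theorems 1 and 2 apply whenever the support has positive Lebesgue measure. Theorem 3 applies to each connected open subset of the support. In particular the features may be bounded, and $n\ge1$ is arbitrary.

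## 4. Modeling the Annotation Process with Nonlinear Scores

### 4.1 Admissible Functions

**Definition.** A function $f:\mathbb R^n\to\mathbb R$ is *admissible*, written $f\in\mathcal A$, if it is real-analytic and each restriction $\tau\mapsto f(x+\tau w)$ to a line extends holomorphically to $\mathbb C\setminus E$. Here $E$ is a closed countable subset of $\mathbb C$, disjoint from $\mathbb R$, which may depend on the line.

A function $f$ is *piecewise admissible*, written $f\in\mathcal P$, if it is continuous and there is a finite list $f_1,\dots,f_k\in\mathcal A$ with $f(x)\in\{f_1(x),\dots,f_k(x)\}$ for every $x$.

By a *network* we mean a finite sequence of units, each applying an activation to an affine function of $x$ and of the earlier units. The output is an affine function of $x$ and the units. Section A.1 verifies the following examples.

- $\mathcal A$ contains all real entire functions, including polynomials and all members of Gaussian reproducing kernel Hilbert spaces (RKHS) of any bandwidth.
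- $\mathcal A$ contains all networks with sigmoid, tanh, GELU, SiLU or sine activations.
- $\mathcal P$ also contains all networks that use ReLU, leaky ReLU or ELU, alone or mixed with the activations above.

Thus $\mathcal A$ is an infinite-dimensional algebra, dense in the continuous functions on every compact set.

### 4.2 Two Classes of Models

Let $\sigma(w)=1/(1+e^{-w})$ and $\Psi_{p,q}(w)=p+(q-p)\sigma(w)$. A *model* is a tuple $\theta=(u,v,\gamma,\lambda)$. It consists of two functions $u,v$, called *scores*, a guessing rate $\gamma\ge0$, and a lapse rate $\lambda\ge0$, with $\gamma+\lambda\le1$. Put
$$s_\theta=\Psi_{\gamma,1-\lambda}(u),\qquad t_\theta=\sigma(v),\qquad h_\theta=s_\theta t_\theta .$$
The model is an **SPM** if $\gamma=\lambda=0$, and a **PsychM** if $\gamma>0$ and $\gamma+\lambda<1$. Shajarisales et al. take $u=\alpha^Tx+\beta$ and $v=a^Tx+b$.

Since $\Psi_{p,q}(w)=(p+qe^w)/(1+e^w)$, we have for every real $c$
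$$\sigma(w)=\Psi_{e^{-c},1}(w)\,\sigma(w+c),\tag{1}$$
$$\Psi_{p,q}(w+c)\,\sigma(w)=\Psi_{pe^{-c},q}(w)\,\sigma(w+c).\tag{2}$$

### 4.3 Identifiability

All proofs are in the supplementary material.

**Theorem 1 (Identifiability of SPM).** *Let $u,v,u',v'\in\mathcal A$, with $u,v$ not both constant. If $\sigma(u)\sigma(v)=\sigma(u')\sigma(v')$ on a set of positive measure, then $(u',v')=(u,v)$ or $(u',v')=(v,u)$.*

Our main result determines exactly when PsychM is identifiable. Call a PsychM *exceptional* if at least one of the following holds:

- **(E1)** $u$ or $v$ is constant;
- **(E2)** $u=v+c$ for a nonzero constant $c\ge\log\gamma$;
- **(E3)** $-u=v+c$ for a nonzero constant $c\ge\log(1-\lambda)$.

**Theorem 2 (Identifiability of PsychM).** *Let $\theta$ be a PsychM with scores in $\mathcal A$.*

*(a) Suppose $\theta$ is not exceptional. If $\theta'$ is any model with scores in $\mathcal A$ and $h_{\theta'}=h_\theta$ on a set of positive measure, then $\theta'=\theta$.*

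*(b) Suppose $\theta$ is exceptional. Then some PsychM $\theta'$ with scores in $\mathcal A$ has $h_{\theta'}\equiv h_\theta$ and $t_{\theta'}(x)\neq t_\theta(x)$ for all $x$. Its scores can be taken affine if those of $\theta$ are.*

For affine scores this settles the case $n=1$. It also shows that Theorem 2 of Shajarisales et al. (2020), whose only restriction on the scores is $\alpha\neq0$, is false as stated. For example, with $z=a^Tx$,
$$\big(0.2+0.7\,\sigma(z+\log2)\big)\sigma(z)=\big(0.1+0.8\,\sigma(z)\big)\sigma(z+\log 2).$$
Their claim of generic identifiability is correct, since every exception has $\alpha=0$, $a=0$ or $\alpha=\pm a$.

Piecewise scores raise a further difficulty, because the factorization could change from one piece to the next. For SPM this does happen: $\max(u,v)$ and $\min(u,v)$ give the same product as $u$ and $v$. A positive guessing rate prevents it, even when there are several annotators.

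Call $s$ a *panel selection function* if
$$s=R\big(\sigma(u_1),\dots,\sigma(u_k)\big)$$
for some $k$, some scores $u_j$, and some polynomial $R$ that is strictly positive on $[0,1]^k$. PsychM is the case where $k=1$ and $R$ is affine. The definition also covers independent psychometric annotators with positive guessing rates, combined by majority vote, by unanimity or by random assignment.

**Theorem 3 (Piecewise scores and panels).** *Let $U\subset\mathbb R^n$ be open and connected, and let all scores lie in $\mathcal P$.*

*(a) If $s,s'$ are panel selection functions and $s\,\sigma(v)=s'\sigma(v')$ on $U$, then $v'-v$ is constant on $U$.*

*(b) Let $\theta$ be a PsychM. Suppose that on some ball $B\subset U$ the scores $u,v$ agree with admissible functions, and that none of $u,\ v,\ u+v,\ u-v$ is constant on $B$. Then every model $\theta'$ with $h_{\theta'}=h_\theta$ on $U$ has $(\gamma',\lambda')=(\gamma,\lambda)$ and $(u',v')=(u,v)$ on all of $U$.*

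For ReLU networks, (b) asks for just one common linear region in $U$ on which the two gradients are nonzero and $\nabla u\ne\pm\nabla v$. Elsewhere the networks may be flat or may coincide.

Part (a) identifies all odds ratios of $t$, and hence the ranking of instances, without knowledge of the panel's size or rule. The constant cannot be identified in that generality, since by (1) an additional annotator can absorb it.

Some condition beyond smoothness is necessary in these theorems.

**Proposition 4 (Analyticity is not enough).** *For every PsychM $\theta$ with real-analytic scores there is a PsychM $\theta'$ with real-analytic scores such that $h_{\theta'}\equiv h_\theta$ and $t_{\theta'}<t_\theta$ everywhere. If the scores of $\theta$ are affine, or are networks with the softplus activation $\log(1+e^w)$, then those of $\theta'$ can be taken to be softplus networks.*

## 5. Algorithm

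Assume that $X$ takes values in $K=[0,1]^n$ and has a density bounded away from zero there. Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be nonempty compact subsets of $C(K)$, where $\mathcal F_m$ consists of $m$-Lipschitz restrictions of members of $\mathcal P$. There are two natural choices.

- *Kernel machines.* $\mathcal F_m$ is the closed ball of radius $c_0m$ in a Gaussian RKHS, with $c_0$ small enough to give the Lipschitz bound.
- *Networks.* Fix an activation $\rho\in\mathcal P$. Then $\mathcal F_m$ consists of the networks with $m$ units and coefficients in $[-m,m]$ that are $m$-Lipschitz on $K$.

The union of the $\mathcal F_m$ is the whole RKHS in the first case, and the set of all $\rho$-networks in the second.

**Algorithm 1.** Given $(X_i,l_i)_{i\le N}$ with $N\ge2$, minimize the penalized Brier score
$$\frac1N\sum_{i=1}^N\big(l_i-h_{\theta'}(X_i)\big)^2+\frac m{\log N}$$
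over $m\ge1$ and models $\theta'$ with both scores in $\mathcal F_m$. Return a minimizer $\hat\theta$ and the classifier $\sigma(\hat v)$.

We measure error by
$$\operatorname{err}(\theta')=\sup_K|u'-u|+\sup_K|v'-v|+|\gamma'-\gamma|+|\lambda'-\lambda| .$$

**Theorem 5 (Recovery of both factors).** *Let the data come from a PsychM $\theta$ with scores in $\bigcup_m\mathcal F_m$ that satisfies the condition of Theorem 3(b) for $U=(0,1)^n$. Then $\operatorname{err}(\hat\theta)\to0$ almost surely. For networks, $\operatorname{err}(\hat\theta)=O(N^{-c})$ almost surely, for some $c>0$ depending on $\theta$, $\rho$ and $n$.*

## 6. Conclusion and Discussions

A psychometric annotation process can be separated from the classifier even when both have unknown nonlinear scores on the same features. For admissible scores the only obstructions are (E1)–(E3). For piecewise admissible scores, one nondegenerate ball determines the model throughout a connected domain.

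The results have limits. They use the logistic link, and the condition in Theorem 3(b) is only sufficient. The exponent in Theorem 5 is not explicit, and we do not claim that the global minimizer can be computed efficiently. Recovery also cannot be uniform over all of $\mathcal A$, because polynomial scores approximate both models in Proposition 4 on $K$. Sharp rates for specific subclasses remain open.

## Appendix A. Supplementary Material

### A.1 Examples of Admissible Functions

Both $\mathcal A$ and $\mathcal P$ are closed under sums and products. We check that they are closed under composition with a univariate function of the same class.

Let $\rho,f\in\mathcal A$ with $\rho$ univariate. Let $\varphi$ be the continuation of $f$ along a line, and let $E_\rho$ and $E$ be the excluded sets of $\rho$ and $\varphi$. If $\varphi$ is constant there is nothing to prove. Otherwise every fibre of $\varphi$ is countable, because $\mathbb C\setminus E$ is connected. The set $E\cup\varphi^{-1}(E_\rho)$ is then countable, closed and disjoint from $\mathbb R$, and $\rho\circ\varphi$ is holomorphic off it. Hence $\rho\circ f\in\mathcal A$. If $\rho,f\in\mathcal P$ have lists $(\rho_i)$ and $(f_j)$, then $(\rho_i\circ f_j)$ is a list for $\rho\circ f$.

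The sigmoid, tanh, GELU, SiLU and sine activations are meromorphic on $\mathbb C$ without real poles, so they are admissible. ReLU, leaky ReLU and ELU are continuous selections from two entire functions. Members of a Gaussian RKHS extend to entire functions (Steinwart et al., 2006). This proves the claims of Section 4.1.

Distinct members of the list of a univariate $\rho\in\mathcal P$ meet only finitely often on a bounded interval. Between these points, continuity keeps $\rho$ equal to a single member. So $\rho$ is piecewise analytic and locally Lipschitz.

### A.2 Reduction to Affine Scores

We begin with the local form of Borel's theorem, proved by the classical Wronskian method.

**Lemma 6.** *Let $\psi_1,\dots,\psi_p$ be holomorphic on $\{|z|>r_0\}$. Suppose that the $e^{\psi_j}$ are linearly independent and that $\sum_jc_je^{\psi_j}=1$ with all $c_j\ne0$. Then every $\psi_j$ is bounded as $z\to\infty$.*

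*Proof.* Absorb $c_j$ into $\psi_j$. Let $g_j=\sum_{k\ge1}a_{jk}z^k$ be the positive-power part of the Laurent series of $\psi_j$. It is entire, and $\psi_j-g_j$ and its derivatives are bounded near infinity. Suppose some $g_j\neq0$. Then
$$\mu(r)=\max_{j,\;k\ge1}|a_{jk}|r^k$$
is finite and nondecreasing, and $\mu(r)\ge cr$ for $r\ge1$ and some $c>0$.

Below, $r$ is large, $\langle\cdot\rangle$ denotes the mean over $|z|=r$, and constants $C$ do not depend on $r$ or $\delta$. Fourier inversion and $\langle\operatorname{Re}g_j\rangle=0$ give
$$|a_{jk}|r^k\le2\langle|\operatorname{Re}g_j|\rangle=4\langle(\operatorname{Re}g_j)^+\rangle\le4\langle\log^+|e^{\psi_j}|\rangle+C.\tag{3}$$

Put $P_{ij}=e^{-\psi_j}(e^{\psi_j})^{(i)}$ for $0\le i<p$. By differentiating the relation, $\sum_jP_{ij}e^{\psi_j}$ equals $1$ for $i=0$ and $0$ otherwise. The determinant $W=\det(P_{ij})$ is the Wronskian of the $e^{\psi_j}$ divided by their product, so $W\not\equiv0$. Cramer's rule gives $e^{\psi_j}=W_j/W$. Both $W$ and the cofactors $W_j$ are polynomials in the derivatives of $\psi_1,\dots,\psi_p$ of orders $1,\dots,p-1$.

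For $0<\delta\le1$, $|z|=r$ and $i<p$,
$$|g_j^{(i)}(z)|\le\mu((1+\delta)r)\sum_{k\ge1}k^i(1+\delta)^{-k}\le C\delta^{-p}\mu((1+\delta)r).$$
So $\log^+|W|$ and $\log^+|W_j|$ are at most $C\log\big(\mu((1+\delta)r)/\delta\big)$. Moreover $\langle\log|W|\rangle$ is a finite convex function of $\log r$, hence at least $-C\log r$. Inserting
$$\log^+|e^{\psi_j}|\le\log^+|W_j|+\log^+|W|-\log|W|$$
into (3), we obtain
$$\mu(r)\le C\log\big(r\,\mu((1+\delta)r)/\delta\big).$$

Take $\delta=1/\mu(r)$. For all large $r$,
$$\mu\big((1+1/\mu(r))r\big)\ge c\,e^{\mu(r)/C}/\mu(r)^2\ge2\mu(r).$$
Start from a large $r_1$ and set $r_{i+1}=(1+1/\mu(r_i))r_i$. Then $\mu(r_i)\ge2^{i-1}\mu(r_1)$. So the $r_i$ stay bounded while $\mu(r_i)\to\infty$, a contradiction. ∎

**Lemma 7.** *If $f_0,\dots,f_m\in\mathcal A$ have pairwise nonconstant differences, then $e^{f_0},\dots,e^{f_m}$ are linearly independent on every set of positive measure.*

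*Proof.* A nonzero real-analytic function on $\mathbb R^n$ vanishes only on a null set. Hence a nontrivial relation on a set of positive measure would hold everywhere. For the same reason, some $w$ satisfies $(f_i-f_j)(w)\ne(f_i-f_j)(0)$ for all $i\ne j$.

Restrict to the line $\mathbb Rw$, choose a minimal linearly dependent subfamily, and divide by one of its members. This gives $\sum_{j=1}^pc_je^{\psi_j}=1$ with $p\ge1$, all $c_j\neq0$, the $e^{\psi_j}$ independent, and each $\psi_j$ nonconstant. The $\psi_j$ are holomorphic off a common closed countable set $E$. Since $\mathbb C\setminus E$ is connected, both the relation and the independence hold on every nonempty open subset of it.

Let $E^*\subset E\cup\{\infty\}$ be the set of points of the Riemann sphere near which some $\psi_j$ has no holomorphic extension. Local extensions agree on overlaps because $\mathbb C\setminus E$ is dense. So all $\psi_j$ are holomorphic off $E^*$.

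The set $E^*$ is compact and countable. If it were nonempty, Baire's theorem would give it an isolated point. Move that point to infinity by a Möbius map. By Lemma 6 it is a removable singularity of every $\psi_j$, contrary to the definition of $E^*$. Hence $E^*$ is empty, and Liouville's theorem makes the $\psi_j$ constant, a contradiction. ∎

**Lemma 8 (Transfer).** *Given $f_1,\dots,f_k\in\mathcal A$, there are real affine functions $\ell_1,\dots,\ell_k$ on some $\mathbb R^d$ with the following properties.*

*(i) The families $(1,f_1,\dots,f_k)$ and $(1,\ell_1,\dots,\ell_k)$ satisfy the same linear relations.*

*(ii) If a polynomial $P$ satisfies $P(e^{f_1},\dots,e^{f_k})=0$ on a set of positive measure, then $P(e^{\ell_1},\dots,e^{\ell_k})=0$ on $\mathbb C^d$.*

*Proof.* Choose a basis $1,\phi_1,\dots,\phi_d$ of the span of $1,f_1,\dots,f_k$, and write $f_j=\ell_j(\phi_1,\dots,\phi_d)$. This gives (i). Collecting terms,
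$$P(e^{\ell_1(z)},\dots,e^{\ell_k(z)})=\sum_\omega c_\omega e^{\omega^Tz}$$
over finitely many distinct $\omega\in\mathbb R^d$. Substitute $z=\phi(x)$. The functions $\omega^T\phi$ are admissible and have pairwise nonconstant differences, so Lemma 7 gives $c_\omega=0$ for all $\omega$. ∎

We draw two consequences, one from the real points of $\mathbb C^d$ and one from its complex points.

**Lemma 9.** *Let $s,s'$ be panel selection functions with admissible scores, and let $v,v'\in\mathcal A$. If $s\,\sigma(v)=s'\sigma(v')$ on a set of positive measure, then $v'-v$ is constant.*

*Proof.* Clear denominators and apply Lemma 8 to all the scores. The same identity then holds on $\mathbb R^d$ for their affine counterparts. Let $\ell,\ell'$ correspond to $v,v'$.

Each panel polynomial lies between two positive constants on its cube. Hence $\log\sigma(\ell)-\log\sigma(\ell')$ is bounded on $\mathbb R^d$. Evaluate it at $\tau w$, divide by $\tau$, and let $\tau\to+\infty$. This gives
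$$\min(0,w^T\nabla\ell)=\min(0,w^T\nabla\ell')\qquad\text{for all }w\in\mathbb R^d.$$
Subtracting the same equation for $-w$ gives $\nabla\ell=\nabla\ell'$. Now apply Lemma 8(i). ∎

For nonconstant $f\in\mathcal A$, let $[f]=[-f]$ denote the pair $\{f,-f\}$. We regard these pairs as the generators of a free abelian group, and put $[f]=0$ for constant $f$.

**Lemma 10.** *Let $f_j\in\mathcal A$ and $k_j\in\mathbb Z$. If the finite product $\prod_j\sigma(f_j)^{k_j}$ is constant on a set of positive measure, then $\sum_jk_j[f_j]=0$.*

*Proof.* By Lemma 8 we may assume that the $f_j$ are affine and that the identity, with denominators cleared, holds on $\mathbb C^d$. Merge factors using $\sigma(\ell)=e^\ell/(1+e^\ell)$ and $\sigma(-\ell)=1/(1+e^\ell)$. If the conclusion fails, we obtain
$$\prod_{j=1}^r(1+e^{\ell_j})^{m_j}=e^{\ell_0},$$
where $r\ge1$, all $m_j\ne0$, and $\ell_0$ is affine. The functions $\ell_1,\dots,\ell_r$ are real affine, nonconstant and distinct up to sign.

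Number them so that $w=\nabla\ell_1$ has the largest norm. Choose a real $z_0$ with $\ell_1(z_0)=0$, and put $z=z_0+i\pi w/\|w\|^2$. Then $1+e^{\ell_1(z)}=0$.

For $j\ge2$ we have $|\operatorname{Im}\ell_j(z)|\le\pi$, with equality only if $\nabla\ell_j=\pm w$. In that case $\operatorname{Re}\ell_j(z)=\ell_j(z_0)\ne0$, because $\ell_j\neq\pm\ell_1$. So $1+e^{\ell_j(z)}\ne0$ in every case. After denominators are cleared, exactly one side of the identity vanishes at $z$, a contradiction. ∎

### A.3 Proof of Theorems 1 and 2

Consider a model with admissible scores and $\lambda<1$, so that $h_\theta>0$. If $\gamma=0$, then $h_\theta=(1-\lambda)\sigma(u)\sigma(v)$, and we put $D(\theta)=[u]+[v]$. If $\gamma>0$, let $\kappa=\log\frac{1-\lambda}\gamma\ge0$. By (1),
$$h_\theta=(1-\lambda)\frac{\sigma(u)\sigma(v)}{\sigma(u+\kappa)},$$
and we put $D(\theta)=[u]+[v]-[u+\kappa]$.

If $h_\theta=h_{\theta'}$ on a set of positive measure, then equality holds on $\mathbb R^n$ by analyticity, and Lemma 10 gives
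$$D(\theta)=D(\theta').\tag{4}$$

#### A.3.1 Proof of Theorem 1

By (4), $[u]+[v]=[u']+[v']$. Recall that $\sigma(-f)=e^{-f}\sigma(f)$.

Suppose $u$ and $v$ are both nonconstant. After exchanging $u'$ and $v'$ if necessary, $u'=\pm u$ and $v'=\pm v$. A single minus sign would force $u\equiv0$ or $v\equiv0$. Two minus signs force $u+v\equiv0$, and then $(u',v')=(v,u)$. Otherwise $(u',v')=(u,v)$.

Suppose instead that one score, say $u$, is constant. After an exchange if necessary, $u'$ is constant and $v'=\pm v$. The minus sign would make $e^{-v}$ constant. Hence $v'=v$, and then $u'=u$. ∎

#### A.3.2 Proof of Theorem 2

For $\varepsilon=1$ put $(p,q)=(\gamma,1-\lambda)$, and for $\varepsilon=-1$ put $(p,q)=(1-\lambda,\gamma)$. In both cases $s_\theta=\Psi_{p,q}(\varepsilon u)$. Conditions (E2) and (E3) are the two cases of
$$\varepsilon u=v+c,\qquad c\ne0,\qquad pe^{-c}\le1.\tag{5}$$

**Part (a).** The scores $u,v$ are nonconstant and $\kappa>0$, so $[u+\kappa]\ne[u]$. If $[u+\kappa]=[v]$, then $\varepsilon u=v+c$ for some $\varepsilon$, with $c=-\varepsilon\kappa=\log(p/q)$. This gives $pe^{-c}=q\le1$, so (5) holds, which is excluded. Hence $[u+\kappa]$ has coefficient $-1$ in $D(\theta)$.

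We have $\lambda'<1$ because $h_\theta>0$. The only term that can give a negative coefficient in $D(\theta')$ is $-[u'+\kappa']$. So (4) forces $\gamma'>0$, $\kappa'>0$, and
$$[u'+\kappa']=[u+\kappa],\qquad[u']+[v']=[u]+[v].\tag{6}$$
In particular $\theta'$ is a PsychM, and Lemma 9 gives $v'=v+c$ for a constant $c$.

Suppose $c\ne0$. Then $[v']\ne[v]$, so (6) gives $[v']=[u]$ and $[u']=[v]$. The first equality says that $\varepsilon u=v+c$ for some $\varepsilon$, and (2) yields
$$s_{\theta'}=h_\theta/\sigma(v+c)=\Psi_{pe^{-c},q}(v).$$
The second says that $s_{\theta'}=\Psi_{p',q'}(v)$ with $\{p',q'\}=\{\gamma',1-\lambda'\}$. Both expressions are affine in the nonconstant function $\sigma(v)$, so $pe^{-c}=p'\le1$. This is (5), a contradiction.

Thus $v'=v$, and (6) gives $u'=\pm u$. If $u'=-u$, then $-u+\kappa'=\pm(u+\kappa)$. That makes $u$ constant or $\kappa'=-\kappa$, and both are impossible. So $u'=u$. Finally, $s_{\theta'}=s_\theta$ and $\sigma(u)$ is nonconstant, which gives $(\gamma',\lambda')=(\gamma,\lambda)$.

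**Part (b).** For distinct $p',q'\in(0,1]$, the function $\Psi_{p',q'}(w)$ is a PsychM selection function with score $w$ or $-w$. It suffices to write $h_\theta$ as such a function times $\sigma(v')$, with $v'-v$ a nonzero constant.

(i) If $v$ is constant, put $r=\sigma(v)/\sigma(v+1)<1$. Then $h_\theta=\Psi_{r\gamma,r(1-\lambda)}(u)\,\sigma(v+1)$.

(ii) If $u$ is constant, then $s_\theta$ is a constant $s_0\in(0,1)$. By (1), $h_\theta=\Psi_{s_0/e,s_0}(v)\,\sigma(v+1)$.

(iii) If (5) holds and $pe^{-c}\ne q$, then (2) gives $h_\theta=\Psi_{pe^{-c},q}(v)\,\sigma(v+c)$.

(iv) If (5) holds and $pe^{-c}=q$, then (2) gives $h_\theta=q\,\sigma(v+c)$. Choose $\eta>0$ with $c+\eta\ne0$. By (1), $h_\theta=\Psi_{qe^{-\eta},q}(v+c)\,\sigma(v+c+\eta)$.

Each new score is $\pm u$ or $\pm v$ plus a constant. It is therefore admissible, and affine if $u,v$ are. ∎

### A.4 Proof of Theorem 3 and Proposition 4

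*Proof of Theorem 3.* (a) Fix a list for each of the finitely many scores. For each choice of one member from every list, consider the set of points of $U$ at which all scores equal their chosen members. These finitely many relatively closed sets cover $U$. Their boundaries are nowhere dense, so the union $G$ of their interiors is dense in $U$.

On each nonempty interior, Lemma 9 applied to the chosen members shows that $v'-v$ equals a single constant. Thus $v'-v$ takes finitely many values on $G$, and by continuity also on $U$. Since $U$ is connected, it is constant.

(b) By the same density argument, $B$ contains a ball $B'$ on which $u',v'$ also agree with admissible functions. The admissible functions that represent $u,v$ on $B$ define a non-exceptional PsychM. Theorem 2(a) gives $(\gamma',\lambda')=(\gamma,\lambda)$ and $v'=v$ on $B'$.

Both models are now PsychMs, so part (a) applies and its constant is zero. Hence $v'=v$ and $s_{\theta'}=s_\theta$ on $U$. As $\Psi_{\gamma,1-\lambda}$ is injective, $u'=u$ on $U$. ∎

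*Proof of Proposition 4.* Write $s=s_\theta$ and $t=t_\theta$. Put $s'=(1+s)/2$, which is the PsychM selection function with $u'=u$, $\gamma'=(1+\gamma)/2$ and $\lambda'=\lambda/2$. Since $0<s<1$, the function $t'=st/s'$ satisfies $0<t'<t$. Solving $\sigma(v')=t'$ gives
$$v'=\log\big(2\gamma+2(1-\lambda)e^u\big)-\log\big(1-\gamma+\lambda e^u+(1+\gamma)e^{-v}+(2-\lambda)e^{u-v}\big),$$
which is real-analytic. Each argument is a positive combination of exponentials of affine functions of $(u,v)$. If $\rho$ is softplus, then $\log(e^f+e^g)=f+\rho(g-f)$. So finitely many softplus units compute $v'$ from $u$ and $v$. ∎

### A.5 Proof of Theorem 5

**Uniform deviation.** Let $\Delta_N$ be the supremum of the absolute difference between the empirical and true means of $g(X,l)$, over all $g$ with $|g|\le1$ that are $1$-Lipschitz in $x$. Divide $K$ into $k^n$ equal cubes, where $k=\lceil N^{1/(4n+4)}\rceil$. Together with the value of $l$, they define $2k^n$ cells.

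By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely every cell frequency is eventually within $N^{-1/4}$ of its probability. Replacing $g$ by its values at the cube centres gives
$$\Delta_N\le 2\sqrt n/k+2k^nN^{-1/4}=O\big(N^{-1/(4n+4)}\big).$$
We work on this event from now on.

**Consistency.** Let $\Theta_m$ be the compact set of models with scores in $\mathcal F_m$, and let $m_0$ be the least $m$ with $\theta\in\Theta_m$. A minimizer $(\hat m,\hat\theta)$ exists, because the loss lies in $[0,1]$ and the penalty grows with $m$.

On $\Theta_m$, the function $h_{\theta'}$ is $(m/2)$-Lipschitz, so the loss is $m$-Lipschitz in $x$. The excess population loss is $\mathcal E(\theta')=\mathbb E\,(h_{\theta'}(X)-h_\theta(X))^2$. Comparing $(\hat m,\hat\theta)$ with $(m_0,\theta)$ gives
$$\mathcal E(\hat\theta)+\frac{\hat m-m_0}{\log N}\le(\hat m+m_0)\Delta_N.\tag{7}$$

If $\hat m>m_0$, then (7) implies $\Delta_N\log N\ge1/(2m_0+1)$, which fails for large $N$. By Theorem 3(b), the continuous function $\mathcal E$ vanishes only at $\theta$. It is therefore bounded away from zero on each $\Theta_m$ with $m<m_0$, and (7) eventually excludes those values too.

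Thus, for large $N$, we have $\hat m=m_0$ and $\mathcal E(\hat\theta)\le2m_0\Delta_N$. Compactness of $\Theta_{m_0}$ gives $\operatorname{err}(\hat\theta)\to0$.

**Rate for networks.** Put $A(\theta')=\sup_K|h_{\theta'}-h_\theta|$. On $\Theta_{m_0}$ the difference $h_{\theta'}-h_\theta$ is $m_0$-Lipschitz. Its modulus is therefore at least $A/2$ within distance $A/(2m_0)$ of a maximizer. The lower bound on the density gives $A^{n+2}\le C\mathcal E$.

We use the Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4): *if $F,G$ are continuous subanalytic functions on a compact subanalytic set and $F^{-1}(0)\subset G^{-1}(0)$, then $|G|\le C|F|^r$ for some $C,r>0$.*

Consider the compact polytope formed by $(\gamma',\lambda')$ and the coefficients, in $[-m_0,m_0]$, of two networks with $m_0$ units. By Section A.1, $\rho$ is subanalytic on compact intervals. Continuous subanalytic functions on compact sets are closed under arithmetic operations, composition and maximization over $K$. So $A$ and $\operatorname{err}$ are continuous and subanalytic on the polytope.

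By Theorem 3(b), $A=0$ implies $\operatorname{err}=0$. Hence, for large $N$,
$$\operatorname{err}(\hat\theta)\le CA(\hat\theta)^r=O\big(N^{-r/((n+2)(4n+4))}\big).\qquad∎$$
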